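\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}

\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Hessian of a tall-skinny network can be inverted without lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of Rahimi's result that a linear system in the damped
  Hessian of a deep net can be solved exactly with time and storage linear in
  the depth. The proof applies Gaussian elimination to the Hessian itself and
  uses the chain rule to uncover one layer at a time. It needs no closed formula
  for the Hessian, no auxiliary unknowns, and no banded solver. Unlike block LDU
  factorization and the Riccati recursion, the elimination succeeds whenever the
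  damped Hessian is invertible.
\end{abstract}

\section{Introduction}

Consider a deep net with $L$ layers, each having at most $p$ parameters and at
most $a$ activations. A damped Newton step for this net solves
$(H+\epsilon I)v=g$, where $H$ is the Hessian of the loss in the parameters. The
matrix $H$ is dense, so a general-purpose solver spends $O(L^3p^3)$ operations
on this system. Rahimi \cite{rahimi} showed that $O(L\max(a,p)^3)$ operations
and $O(L\max(a,p)^2)$ storage suffice, given an oracle for the first and second
derivatives of the individual layers. Solving with the Hessian therefore has the
same dependence on depth as multiplying by it \cite{pearlmutter}. This article
gives a simpler proof of that result.

The earlier arguments we know follow two routes, both of which go back to
optimal control. The first recasts the Newton step as a linear-quadratic control
problem and solves that problem with a Riccati recursion. It is due to Pantoja
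\cite{pantoja} and to Dunn and Bertsekas \cite{dunn-bertsekas}, and it has been
applied to neural networks in \cite{mizutani-dreyfus-05, llqr}. The recursion
inverts one matrix per layer. These matrices can be singular when
$H+\epsilon I$ is not, so this route needs a further hypothesis, such as
positive definiteness.

The second route lifts the problem to a larger sparse system, in which the
perturbations of the activations and of the backpropagated gradients are
additional unknowns. Wright \cite{wright} takes this route for control problems,
Srinivasan and Todorov \cite{srinivasan-todorov} for general computational
graphs, and Rahimi for deep nets. It yields the simplest earlier proof we know
that covers every invertible $H+\epsilon I$. One derives the lifted equations,
checks that they are equivalent to the original ones, orders them into a band,
and bounds the fill-in of banded elimination with row exchanges. The exchanges
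matter, since the block LDU factorization used in \cite{rahimi} can meet a
singular pivot (Example \ref{ex:breakdown}).

Our proof builds neither a control problem nor a lifted system. It rests on a
dimension count. The first $\ell$ layers reach the rest of the net through at
most $a$ activations. Hence, after row reduction, all but $a$ of their equations
make no reference to the rest of the net, and these equations can be solved on
the spot. They are independent because they are rows of an invertible system.

We borrow this way of eliminating unknowns from the solvers of Chandrasekaran,
Gu and their coauthors for semiseparable matrices \cite{chandrasekaran-gu, sss}.
Merging consecutive stages is known in control as condensing (see
\cite{hpipm}), and passing a Hessian through a layer by the chain rule is
standard (see \cite{mizutani-dreyfus-08}). The semiseparable solvers start from
a factored description of every block of the matrix. Our contribution is to
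notice that no such description has to be derived: a single form of linear
system, Equation (\ref{eq:stage}), is preserved by both the chain rule and the
elimination. The proof uses no result from the works cited above.

\section{Overview}

We sweep through the net from the first layer to the last, carrying at most $a$
unresolved unknowns from each layer to the next. The Hessian of the layers not
yet visited stays in the equations as an unevaluated symbol.
\begin{enumerate}
  \item \emph{Absorb} the next layer by the chain rule. This raises the number
        of unresolved unknowns by at most $p$.
  \item \emph{Shrink} that number back to at most $a$ by solving equations in
        which the unevaluated Hessian does not appear.
  \item When no layers remain, the unevaluated Hessian is zero. Solve what is
        left and undo the substitutions.
\end{enumerate}
Algorithm \ref{alg:solve} records the procedure in the notation of the following
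sections.

\begin{algorithm}
  \caption{Solve $(H+\epsilon I)v=g$ by absorbing and shrinking.}
  \label{alg:solve}
  \begin{algorithmic}[1]
    \Require A vector $g$ and a scalar $\epsilon$ such that $H+\epsilon I$ is invertible.
    \Ensure $v=(H+\epsilon I)^{-1}g$.
    \State Compute the matrices $J_\ell$ and $Q_\ell$ of Section \ref{sec:hessian}. Start with $U,y,c$ empty.
    \For{$\ell=1,\ldots,L$}
    \State Absorb layer $\ell$ into $U,y,c$ by Equation (\ref{eq:absorb}).
    \State Shrink $U,y,c$ by Observation \ref{obs:shrink}, and save the substitution as $\tau_\ell$.
    \EndFor
    \State Solve $c(t_L)=0$ for $t_L$.
    \State For $\ell=L,\ldots,1$, set $(t_{\ell-1},v_\ell)\gets\tau_\ell(t_\ell)$.
  \end{algorithmic}
\end{algorithm}

\section{Notation}

As in \cite{rahimi}, a net is a sequence of twice differentiable layers
\[
  z_\ell=f_\ell(z_{\ell-1};x_\ell),\qquad \ell=1,\ldots,L,
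\]
with activations $z_\ell\in\R^{a_\ell}$ and parameters $x_\ell\in\R^{p_\ell}$,
where $a_\ell\le a$ and $p_\ell\le p$. The scalar $z_L$ is the loss, and $H$ is
its Hessian in $x=(x_1,\ldots,x_L)$. Since the input never varies, we treat it
as part of $f_1$ and set $a_0=0$. Vectors and matrices may be empty.

We split $v$ and $g$ into blocks in the same way as $x$, and abbreviate
$(x_{\ell+1},\ldots,x_L)$ to $x_{>\ell}$. The block diagonal matrix with blocks
$A$ and $B$ is written $A\oplus B$.

All derivatives are taken at the current parameters and the activations they
produce. An oracle returns any first or second partial derivative of any
$f_\ell$ at that point. We count exact arithmetic operations and comparisons,
and write $m=\max(a,p)$.

\section{The Hessian, one layer at a time}\label{sec:hessian}

Let $F_\ell(z_\ell,x_{>\ell})$ be the damped loss of the net that remains when
the first $\ell$ layers are removed. That is, $F_L(z_L)=z_L$ and
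\begin{equation}\label{eq:tail}
  F_{\ell-1}(z_{\ell-1},x_\ell,x_{>\ell})
  =F_\ell\big(f_\ell(z_{\ell-1};x_\ell),\,x_{>\ell}\big)+\tfrac{\epsilon}{2}\|x_\ell\|^2 .
\end{equation}
Let $H_\ell$ be the Hessian of $F_\ell$ in all its arguments, so that
\[
  H_0=H+\epsilon I,\qquad H_L=0.
\]
The row vector $b_\ell=\partial F_\ell/\partial z_\ell$ is the usual
backpropagated gradient. With respect to the pair $(z_{\ell-1},x_\ell)$, let
$J_\ell$ be the Jacobian of $f_\ell$, and let $Q_\ell$ be the Hessian of the
scalar function $b_\ell f_\ell+\frac{\epsilon}{2}\|x_\ell\|^2$, in which
$b_\ell$ is held constant.

\begin{claim}\label{claim:chain}
  For $\ell=1,\ldots,L$,
  \begin{equation}\label{eq:chain}
    H_{\ell-1}=(J_\ell^\top\oplus I)\,H_\ell\,(J_\ell\oplus I)+(Q_\ell\oplus 0).
  \end{equation}
\end{claim}

\begin{proof}
  Apply the chain rule
  $\nabla^2(F\circ\phi)=\phi'^\top(\nabla^2F)\,\phi'+\sum_i(\partial_iF)\,\nabla^2\phi_i$
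  to Equation (\ref{eq:tail}), with $F=F_\ell$ and $\phi=(f_\ell,x_{>\ell})$.
  Here $\phi'=J_\ell\oplus I$, and only the components of $f_\ell$ contribute to
  the sum.
\end{proof}

We will compute the $J_\ell$ and $Q_\ell$, but never the $H_\ell$. The oracle
supplies $J_\ell$. The recursion $b_L=1$,
$b_{\ell-1}=b_\ell\,\partial f_\ell/\partial z_{\ell-1}$ costs $O(m^2)$ per
layer. Each of the $O(m^2)$ entries of $Q_\ell$ is a sum of $O(m)$ terms, which
we accumulate one at a time. The total is $O(Lm^3)$ operations and $O(Lm^2)$
storage.

\section{Applying the inverse by elimination}\label{sec:solve}

\begin{claim}[Main result]\label{claim:main}
  Let $\epsilon$ be any real number for which $H+\epsilon I$ is invertible. For
  every $g$, Algorithm \ref{alg:solve} computes $(H+\epsilon I)^{-1}g$ with
  $O(L\max(a,p)^3)$ operations and $O(L\max(a,p)^2)$ storage, apart from the
  oracle's work.
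\end{claim}

Define a \emph{stage-$\ell$ system of size $k$} to be a linear system in the
unknowns $t\in\R^k$ and $v_{>\ell}$ of the form
\begin{equation}\label{eq:stage}
  (U\oplus I)\,H_\ell
  \begin{bmatrix} y(t)\\ v_{>\ell}\end{bmatrix}
  =
  \begin{bmatrix} c(t)\\ g_{>\ell}\end{bmatrix},
\end{equation}
where $U$ is a $k\times a_\ell$ matrix, and $y:\R^k\to\R^{a_\ell}$ and
$c:\R^k\to\R^k$ are affine maps. Such a system is square, and we store it as the
triple $U,y,c$. The system we want to solve, $H_0v=g$, is the stage-$0$ system of
size $0$.

\begin{observation}[Absorb]\label{obs:absorb}
  A stage-$(\ell-1)$ system of size $k$ is also a stage-$\ell$ system of size
  $k+p_\ell$, with $t'=(t,v_\ell)$ in the role of $t$.
\end{observation}

\begin{proof}
  Put $W=U\oplus I_{p_\ell}$ and
  $u(t')=\left[\begin{smallmatrix}y(t)\\ v_\ell\end{smallmatrix}\right]$.
  Substitute Equation (\ref{eq:chain}) for $H_{\ell-1}$, and move the term
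  containing $Q_\ell$ to the right-hand side. The result is Equation
  (\ref{eq:stage}) with
  \begin{equation}\label{eq:absorb}
    U'=WJ_\ell^\top,\qquad
    y'(t')=J_\ell\,u(t'),\qquad
    c'(t')=\begin{bmatrix}c(t)\\ g_\ell\end{bmatrix}-WQ_\ell\,u(t')
  \end{equation}
  in place of $U,y,c$.
\end{proof}

\begin{observation}[Shrink]\label{obs:shrink}
  A nonsingular stage-$\ell$ system is equivalent, under an injective affine
  substitution $t=\tau(s)$, to a nonsingular stage-$\ell$ system of size at most
  $a_\ell$.
\end{observation}

\begin{proof}
  If the size $k$ is at most $a_\ell$, let $\tau$ be the identity. Otherwise,
  since $U$ has only $a_\ell$ columns, row operations on the first $k$ equations
  make the last $k-a_\ell$ rows of $U$ zero. The corresponding equations now
  read
  \[
    0=c_i(t),\qquad a_\ell<i\le k.
  \]
  They are rows of a nonsingular system, so their coefficient vectors are
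  linearly independent. Solve them for $k-a_\ell$ of the coordinates of $t$ in
  terms of the others, $s\in\R^{a_\ell}$, and write the result as $t=\tau(s)$.
  Substituting into the remaining equations gives a stage-$\ell$ system of size
  $a_\ell$. Its solutions correspond one-to-one with those of the old system, so
  it is nonsingular.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:main}]
  Start from $H_0v=g$, with $t_0$ empty. For $\ell=1,\ldots,L$, absorb layer
  $\ell$ and then shrink, saving the substitution
  $(t_{\ell-1},v_\ell)=\tau_\ell(t_\ell)$. Because $H_L=0$, the final system is
  $0=c(t_L)$, and it is nonsingular of size at most one. Solve it, and evaluate
  $\tau_L,\ldots,\tau_1$ in turn to obtain $v$.

  No size exceeds $a+p$. Each layer therefore takes a fixed number of products
  and row reductions of matrices with $O(m)$ rows and columns, at a cost of
  $O(m^3)$, and leaves $O(m^2)$ numbers to be stored for $\tau_\ell$. Summing
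  over the layers and adding the cost from Section \ref{sec:hessian} gives the
  stated bounds.
\end{proof}

\section{Conclusion}

The linear dependence on depth comes from the second-order chain rule and the
fact that a matrix with $a$ columns has rank at most $a$. Invertibility of
$H+\epsilon I$ served only to make the equations we solve independent. Appendix
\ref{sec:singular} removes this hypothesis as well, which is useful because
undamped Hessians are often singular. Appendix \ref{sec:formula} recovers
Rahimi's closed formula for $H$, and Appendix \ref{sec:examples} works two
examples. The proof above depends on none of the appendices.

Our statements concern exact arithmetic. The row reductions can be replaced by
orthogonal factorizations at the same asymptotic cost, but we have not analyzed
rounding errors.

\appendix

\section{Singular Hessians}\label{sec:singular}

\begin{claim}
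  For every $\epsilon$ and $g$, one can find a solution of $(H+\epsilon I)v=g$,
  or determine that there is none, within the bounds of Claim \ref{claim:main}.
\end{claim}

\begin{proof}
  In Equation (\ref{eq:stage}), allow the number of rows of $U$ and $c$ to
  differ from the dimension of $t$. Absorbing works as before and adds $p_\ell$
  to both numbers.

  To shrink, row reduce until at most $a_\ell$ rows of $U$ are nonzero. The zero
  rows give equations $0=c_i(t)$. If these are inconsistent, so is the system.
  Otherwise, parametrize their solutions affinely by a vector $s$, substitute,
  and discard them. The remaining equations depend on $s$ only through the
  affine map $s\mapsto(y,c)$, which has at most $2a_\ell$ components. Choose a
  maximal independent set of columns of its linear part, and set the other
  coordinates of $s$ to zero. The image of the map is unchanged. So the new
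  system is solvable exactly when the old one is, and each of its solutions
  gives a solution of the old one.

  After shrinking, $U$ has at most $a$ rows and $t$ has at most $2a$
  coordinates, so all matrices still have $O(m)$ rows and columns. Finally,
  either $0=c(t_L)$ is inconsistent, or we back-substitute from any of its
  solutions.
\end{proof}

\section{Unrolling Equation (\ref{eq:chain}) gives Rahimi's formula}\label{sec:formula}

Take $\epsilon=0$. Regarding the activations as functions of $x$, let
$T_\ell=\partial(z_\ell,x_{>\ell})/\partial x$ and
$E_\ell=\partial(z_{\ell-1},x_\ell)/\partial x$. Then $T_0=I$,
$T_\ell=(J_\ell\oplus I)T_{\ell-1}$, and $E_\ell$ consists of the leading rows
of $T_{\ell-1}$. Claim \ref{claim:chain} therefore gives
\[
  T_{\ell-1}^\top H_{\ell-1}T_{\ell-1}-T_\ell^\top H_\ell T_\ell=E_\ell^\top Q_\ell E_\ell .
\]
Summing over $\ell$, we get
\[
  H=\sum_{\ell=1}^L E_\ell^\top Q_\ell E_\ell
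  =Q^{xx}+Q^{xz}Z+Z^\top Q^{zx}+Z^\top Q^{zz}Z,
\]
where $Z=\partial(z_0,\ldots,z_{L-1})/\partial x$, and the block diagonal
matrices $Q^{xx},Q^{xz},Q^{zx},Q^{zz}$ collect the four blocks of the $Q_\ell$.

In the notation of \cite{rahimi}, these four matrices are $D_DD_{xx}$,
$D_DD_{zx}$, $D_MD_{xz}$ and $D_MD_{zz}$. The first-order chain rule reads
$M\,\partial(z_1,\ldots,z_L)/\partial x=D_x$ there, and $P$ shifts down by one
layer, so $Z=PM^{-1}D_x$. The rows and columns kept there for $z_0$ meet a zero
block of $Z$ and have no effect. With these substitutions, the display above is
Claim 1 of \cite{rahimi}.

\section{Examples of the elimination}\label{sec:examples}

\begin{example}
  Let $z_1=x_1$, $z_2=z_1x_2$ and $z_3=z_2x_3$, with $x=(1,1,1)$ and
  $\epsilon=0$. Then $J_1=1$, $Q_1=0$, and
  \[
    J_2=J_3=\begin{bmatrix}1&1\end{bmatrix},\qquad
    Q_2=Q_3=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
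    H=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.
  \]
  Absorbing the first layer gives $U=1$, $y=v_1$ and $c=g_1$, which needs no
  shrinking. Absorbing the second gives
  \[
    U=\begin{bmatrix}1\\1\end{bmatrix},\qquad y=v_1+v_2,\qquad
    c=\begin{bmatrix}g_1-v_2\\ g_2-v_1\end{bmatrix}.
  \]
  Subtracting the first equation from the second removes $H_2$ and leaves
  $v_1=v_2+g_2-g_1$. The shrunken system has $U=1$, $y=2v_2+g_2-g_1$ and
  $c=g_1-v_2$. After the third layer is absorbed, $H_3=0$ turns the system into
  \[
    0=g_1-v_2-v_3,\qquad 0=g_3-(2v_2+g_2-g_1).
  \]
  Hence $v=\frac12(-g_1+g_2+g_3,\;g_1-g_2+g_3,\;g_1+g_2-g_3)$, which is
  $H^{-1}g$.
\end{example}

\begin{example}\label{ex:breakdown}
  Fix any $\epsilon$, and let $z_1=x_1$ and
  $z_2=z_1x_2-\frac{\epsilon}{2}(z_1^2+x_2^2)$. Then
  $H+\epsilon I=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is
  invertible. The Riccati recursion begins by inverting
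  $\partial^2z_2/\partial x_2^2+\epsilon$, which is zero. The block LDU
  factorization of the lifted matrix in \cite{rahimi} begins by inverting the
  leading block
  \[
    \begin{bmatrix}\epsilon&0&1\\-1&1&0\\0&\epsilon&1\end{bmatrix},
  \]
  which is singular. In Algorithm \ref{alg:solve}, we have $J_1=1$,
  $Q_1=\epsilon$ and
  $Q_2=\left[\begin{smallmatrix}-\epsilon&1\\1&0\end{smallmatrix}\right]$.
  Absorbing both layers gives $c=(g_1-v_2,\;g_2-v_1)$, and solving $c=0$ returns
  the correct answer $v=(g_2,g_1)$.
\end{example}

\end{document}
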